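\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{On resource allocation with time windows and rate limits\\ in subquadratic weakly polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In many resource allocation problems, each of $n$ jobs must be served within a time window and at a bounded rate. Examples are preemptive scheduling on parallel machines, multiprocessor speed scaling, and the charging of electric vehicles. The standard exact methods work on a flow network that goes back to Horn (1974) and can have $\Theta(n^2)$ arcs. In this article, we show that this network need not be built. For continuous allocations, $O(n)$ time intervals, and integer data of absolute value at most $U$, we give a deterministic algorithm that runs in $n^{3/2+o(1)}\log^{O(1)}U$ time. It decides feasibility and computes exactly an allocation that minimizes $\sum_v a_v f(x_v/a_v+b_v)$ for all convex functions $f$ at once, together with an implicit description of the flow. To our knowledge, this gives the first exact subquadratic algorithms for the three problems above with polynomially bounded data. The result holds more generally for networks composed of complete bipartite blocks whose capacities are products of node weights. We reduce such a network of description size $N$ to $\sqrt N$ minimum-cost flow problems of size $N$, up to polylogarithmic factors.
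\end{abstract}

\section{Introduction}

A resource allocation problem (RAP) asks for a cheapest division of a resource over a set of activities. Schoot Uiterkamp, Gerards, and Hurink \cite{SGH} observed that in many applications the cost of activity $v$ has the form $a_vf(x_v/a_v+b_v)$ with one common convex function $f$. Extending results in \cite{Veinott,Fujishige80,Nagano}, they showed that, for continuous variables and submodular constraints, the solution for quadratic $f$ is optimal for every $f$. This leads to $O(n\log n)$ algorithms for the operation of one storage device and for speed scaling on one processor with agreeable deadlines.

With regard to these applications, the natural next step is to pass from one device to a fleet and from one processor to many. This adds a new kind of constraint. A vehicle cannot exceed its charging power, and a task cannot use two processors at once. Thus, the amount that job $j$ receives in time interval $t$ is bounded by the product of the rate of $j$ and the length of $t$. The reduction to quadratic costs still applies. However, an input of $O(n)$ numbers now defines up to $\Theta(n^2)$ such bounds.

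In the literature, these bounds are the arc capacities of a network. Horn \cite{Horn} introduced this network in 1974 to decide whether jobs with release times and deadlines can be scheduled preemptively on identical machines. It was extended to machines of different speeds in \cite{Federgruen} and remains the standard tool (see the review \cite{Shioura18} and, for a recent use, \cite{Bidlingmaier}). Multiprocessor speed scaling is solved by repeated flow computations in \cite{Albers} and in $O(n^3)$ time in \cite{Shioura17}; for one processor, $O(n^2)$ time is achieved in \cite{Li}. For fleet charging, an iterative method is given in \cite{Gan} and an exact flow-based method in \cite{Winschermann}. With polynomially bounded data, the almost-linear flow algorithms of \cite{Chen,Brand} reduce the running time for all these problems to $n^{2+o(1)}$. No method that inspects every arc can be substantially faster.

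Several techniques compress dense networks, but they do not remove this obstacle. A complete bipartite subgraph whose arc capacities never bind can be replaced by a single hub node \cite{Feder,Cabello}. Here, the arc capacities are the very constraints of interest. The reduction of decomposable submodular minimization to maximum flow in \cite{Axiotis} loses a polynomial factor in the size of the components. The sparse networks for cardinality-based functions in \cite{Veldt} give approximate solutions.

In this article, we solve these problems exactly without listing the arcs. We work with node potentials and use hubs only to model a \emph{change} of the potentials. Such a model is accurate if the nodes on one side of each hub move by nearly the same amount. To obtain this property, we split the capacities at a node into geometrically decreasing shares and smooth each share with its own variable radius. Only the radii receive a logarithmic barrier, and there are nearly linearly many of them.

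Summarizing, our contributions are the following. All concern continuous variables and integer data bounded by $U$, and we omit factors $\log^{O(1)}U$.
\begin{enumerate}
\item We solve RAPs with the above costs on networks made of complete bipartite blocks with product capacities in deterministic $N^{3/2+o(1)}$ time, where $N$ is the size of the block description (Theorem~\ref{th_main}).
\item For $n$ jobs with time windows and rate limits and $T$ time intervals, we obtain the bound $(n+T)^{1+o(1)}\sqrt{\min(n,T)}$ (Corollary~\ref{col_window}).
\item As a consequence, Horn's problem, multiprocessor speed scaling with migration, and fleet charging over $O(n)$ intervals can be solved in $n^{3/2+o(1)}$ time.
\end{enumerate}
Loads and speeds are returned explicitly. The flow itself can have quadratically many nonzero entries, so we return a table from which any entry can be computed in polylogarithmic time.

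Our approach uses several known ideas. Smoothing with a variable scale through a perspective function comes from robust statistics \cite{Huber,Combettes}. The square root in the iteration bound is that of short-step barrier methods \cite{Renegar}. That a barrier can have far less total weight than there are constraints is the central idea of \cite{Lee}, whose algorithm still processes every arc. Repeated minimization of a coarse model of the objective is used in \cite{Adil,Axiotis}, and our grouping of node pairs by distance is related to \cite{Callahan}. The new ingredients are the smoothing by shares and the proof that it makes the hub model accurate.

The article is organized as follows. Section~\ref{sec_pre} states the problem and the main result. Section~\ref{sec_red} contains the reduction to sparse problems, and Section~\ref{sec_alg} turns it into an algorithm. Section~\ref{sec_appl} treats the applications and Section~\ref{sec_concl} concludes.

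\section{Problem formulation and preliminaries}
\label{sec_pre}

\subsection{Notation and definitions}

We write $s_+:=\max(s,0)$. Let $\mathcal V$ be a set of activities, which we also call nodes. A \emph{block} consists of two disjoint nonempty sets $\mathcal A,\mathcal B\subseteq\mathcal V$ and a positive weight $w_v$ for each of their nodes. It represents an arc of capacity $w_vw_{v'}$ from every $v\in\mathcal A$ to every $v'\in\mathcal B$. A \emph{block network} (BN) is a nonempty collection of blocks $(\mathcal A_h,\mathcal B_h)$. A node may occur in many blocks with different weights, and parallel arcs are kept distinct. We set
\[
N:=|\mathcal V|+\sum_h(|\mathcal A_h|+|\mathcal B_h|),\qquad m:=\sum_h\min(|\mathcal A_h|,|\mathcal B_h|)\le N .
\]
An arc $e$ has tail $e^-$, head $e^+$, and capacity $c_e$. For a vector $z$ on the arcs, $\partial z_v$ is the inflow minus the outflow at $v$. A feasible point of a minimization problem is \emph{$\Delta$-optimal} if its value exceeds the infimum by at most $\Delta$.

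\subsection{Problem statement}

In the three-field notation of \cite{SGH}, we study the problem
\begin{align*}
(a,b,f)\text{-S/BN/C}:\ \min_{x,z}\ &\sum_{v\in\mathcal V}a_vf\Big(\frac{x_v}{a_v}+b_v\Big)\\
\text{s.t. }&x=\partial z,\qquad 0\le z\le c,\qquad l\le x\le u,
\end{align*}
where $a>0$, the function $f:\mathbb R\to\mathbb R$ is convex, and all variables are continuous. Nodes with $l_v=u_v$ model fixed supplies and demands. Their cost terms are constant and may be omitted.

\begin{theorem}
\label{th_main}
Let the weights and the entries of $a,b,l,u$ be integers of absolute value at most $U$, where $U\ge2$. There is a deterministic algorithm with running time $N^{1+o(1)}\sqrt m\,\log^{O(1)}U$ that does the following.
\begin{enumerate}
\item It decides whether $(a,b,f)$-S/BN/C is feasible.
\item If so, it computes exactly an allocation $x^*$ that is optimal for every convex $f$.
\item It then builds a table of size $N\log^{O(1)}(NU)$ that describes a flow $0\le z\le c$ with $\partial z=x^*$. Any entry $z_e$ can be computed exactly from the table in $\log^{O(1)}(NU)$ time.
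\end{enumerate}
\end{theorem}

\subsection{Known results}

The vectors $\partial z$ with $0\le z\le c$ form the base polyhedron of a cut function, and a nonempty intersection of a base polyhedron with a box is again a base polyhedron \cite{Fujishige05}. Hence, the following result applies to our problem.

\begin{proposition}[{\cite[Corollary 1]{SGH}}, continuous case]
\label{prop_red}
Over a base polyhedron, the minimizer of $\sum_va_vf(x_v/a_v+b_v)$ for $f(s)=s^2/2$ is a minimizer for every convex $f:\mathbb R\to\mathbb R$.
\end{proposition}

The conclusion extends to closed proper convex functions that take the value $+\infty$, since these are increasing limits of finite convex functions. Our subroutine is the following.

\begin{proposition}[\cite{Brand}]
\label{prop_flow}
A minimum-cost flow in a network with $k$ arcs and integer demands, capacities, and costs of absolute value at most $C\ge2$ can be computed exactly and deterministically in $k^{1+o(1)}\log^{O(1)}C$ time.
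\end{proposition}

We need it in dual form.

\begin{lemma}
\label{lem_sparse}
Consider the minimization, over a nonempty box in $O(k)$ variables $\lambda_v$, of a linear function plus $k$ terms $g|\lambda_v-\lambda_{v'}-t|$ or $g|\lambda_v-t|$, each with its own $g\ge0$ and $t$. If all data are integers of absolute value at most $C\ge2$, an integral minimizer can be found in $k^{1+o(1)}\log^{O(1)}C$ time.
\end{lemma}
\begin{proof}
After adding a ground node, this is the linear programming dual of a minimum-cost flow problem with $O(k)$ arcs. Infinite capacities can be replaced by a number of size $(kC)^{O(1)}$. Given an optimal flow, optimal potentials are obtained as shortest path distances in the residual network from an added root.

To find these distances, apply Proposition~\ref{prop_flow} again and send one unit from the root to every node, using capacities larger than the number of nodes. The optimal cost is the sum of the distances, so every arc that carries flow has zero reduced cost. A search from the root along these arcs gives the distances.
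\end{proof}

\section{Reduction of block networks to sparse networks}
\label{sec_red}

In this section and the next, we solve a problem in node potentials. In each block, choose a side of minimum cardinality. We call the occurrences of nodes on that side \emph{rows} and those on the other side \emph{columns}. There are $m$ rows. For a row $i$, let $\mathcal C_i$ be the set of columns of its block. Rows and columns inherit their weight from the block and their potential from the node. We write $d_{ij}:=y_i-y_j$ and consider
\[
\text{(D)}:\ \min_{y\in[0,1]^{\mathcal V}}\ E(y):=\sum_{v\in\mathcal V}\psi_v(y_v)+\sum_i\sum_{j\in\mathcal C_i}w_iw_j|d_{ij}| .
\]

\begin{theorem}
\label{th_dual}
Let the weights be integers in $[1,W]$. Let each $\psi_v:\mathbb R\to\mathbb R$ be convex and $W$-Lipschitz, with $O(1)$ quadratic pieces described by rationals of $O(\log(NW))$ bits. For $0<\varepsilon\le1/2$, an $\varepsilon$-optimal solution of (D) can be computed deterministically in $N^{1+o(1)}\sqrt m\,\log^{O(1)}(W/\varepsilon)$ time.
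\end{theorem}

Let $Z$ be the least power of two that exceeds both $2NW/\varepsilon$ and a sufficiently large absolute constant. Let $q$ be the least power of two with $q\ge20\log_2Z$. The barrier parameter $\mu$ always lies in $[Z^{-4},Z^3]$.

We also use a grid width $\xi$, and call a quantity \emph{negligible} if its absolute value is at most $\xi\log(1/\xi)Z^{O(1)}$, with an exponent that does not depend on $\xi$. Every tolerance $\Delta$ used below is at least a fixed negative power of $Z$. We can therefore take $\xi$ to be a fixed negative power of $Z$ for which all negligible quantities are less than $\Delta/q^5$.

\subsection{Smoothing by shares}

Define
\[
\varphi(s):=|s|+\tfrac1q(1-|s|)_+^q,\qquad \omega(s):=(1-|s|)_+^{q-2},\qquad \kappa(s):=\varphi(s)-s\varphi'(s).
\]
The function $\varphi$ is convex and twice continuously differentiable, with $|\varphi'|\le1$ and $\varphi''=(q-1)\omega$. Since $\kappa'(s)=-s\varphi''(s)$, the function $\kappa$ is non-increasing in $|s|$. Explicitly, $\kappa(s)=(1-|s|)_+^{q-1}\big(|s|+(1-|s|)/q\big)$. It follows that
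\begin{gather}
0\le\varphi(s)-|s|\le\kappa(s)\le\omega(s),\qquad\text{and}\qquad \omega(s)\le2q\kappa(s)\ \text{ if }|s|\le\tfrac12,\label{eq_kernel}\\
|\ln\omega(s)-\ln\omega(s')|\le4q|s-s'|\qquad\text{if }|s|,|s'|\le\tfrac34.\label{eq_lip}
\end{gather}

We divide each row into $q$ \emph{shares} $\beta_k:=2^{q-k}/(2^q-1)$, $k=1,\dots,q$, which sum to one. Share $k$ of row $i$ gets a variable \emph{radius} $r_{ik}>0$. Define
\[
F_i(d,r):=\sum_{k=1}^q\Big[\beta_kw_i\sum_{j\in\mathcal C_i}w_j\,r_{ik}\,\varphi\Big(\frac{d_{ij}}{r_{ik}}\Big)-\mu\ln r_{ik}\Big],\qquad
\Phi_\mu(y,r):=\sum_v\psi_v(y_v)+\sum_iF_i(d,r).
\]
For a single term, direct differentiation gives
\begin{equation}
\frac{\mathrm d^2}{\mathrm dt^2}\,(r+t\eta)\,\varphi\Big(\frac{d+th}{r+t\eta}\Big)
=\frac{(q-1)\,r\chi^2}{(1+t\gamma)^3}\ \omega\Big(s+\frac{t\chi}{1+t\gamma}\Big),
\label{eq_second}
\end{equation}
where $s:=d/r$, $\gamma:=\eta/r$, and $\chi:=h/r-s\gamma$. In particular, each $F_i$ and $\Phi_\mu$ are jointly convex.

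We have $r_{ik}\,\partial\Phi_\mu/\partial r_{ik}=S_{ik}-\mu$, where
\[
S_{ik}:=\beta_kw_ir_{ik}\sum_{j\in\mathcal C_i}w_j\,\kappa(d_{ij}/r_{ik}).
\]
As a function of $r_{ik}$, this quantity is continuous and non-decreasing, with limits $0$ and $\infty$. We call $(y,r)$ \emph{balanced} if $|S_{ik}-\mu|\le\xi\mu$ for all $i$ and $k$. For a fixed share $(i,k)$, put $s_j:=d_{ij}/r_{ik}$. We call column $j$ \emph{near} if $|s_j|\le1/2$ and \emph{far} otherwise.

\begin{lemma}
\label{lem_balance}
If $(y,r)$ is balanced, the following statements hold for all $i$ and $k$.
\begin{enumerate}
\item $\beta_kw_ir_{ik}\sum_{j\text{ far}}w_j(3/4)^{q-2}\le\mu/4$, and $\mu/2\le\beta_kw_ir_{ik}\sum_{j\text{ near}}w_j\omega(s_j)\le3q\mu$.
\item $|\ln r_{ik}|=O(\log Z)$ and $r_{iq}>1$.
\item $r_{ik}\le r_{i,k+1}\le3r_{ik}$ if $k<q$.
\item $\Phi_\mu(y,r)-\min_{r'}\Phi_\mu(y,r')$ is negligible.
\end{enumerate}
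\end{lemma}
\begin{proof}
We use that $0.8\mu\le S_{ik}\le1.2\mu$ and $1\le w_i\sum_jw_j\le Z^2$.

Part (1): Since $|d_{ij}|\le1$, far columns exist only if $r_{ik}<2$. The first expression is therefore at most $2Z^2(3/4)^{q-2}\le Z^{-4}/4$. The other two bounds follow from this and (\ref{eq_kernel}).

Part (2): Part (1) gives $r_{ik}\ge\mu/(2\beta_kZ^2)$, which exceeds one for $k=q$. If $r_{ik}\ge q$, then every column is near and has $\omega(s_j)\ge1/3$. In that case, Part (1) gives $r_{ik}\le9q\mu2^q$.

Part (3): Write $S_{ik}=\beta_kS(r_{ik})$. The function $S$ does not depend on $k$, and $S(r)/r$ is non-decreasing. Balance gives $S(r_{ik})<S(r_{i,k+1})\le3S(r_{ik})$, which implies both inequalities.

Part (4): The minimizing radii $r'$ are balanced too. By convexity, the difference is at most $\sum_{i,k}\xi\mu|r_{ik}-r'_{ik}|/r_{ik}$, which is negligible by Part (2).
\end{proof}

For the rest of this section, we fix a balanced point $p=(y,r)$. We write $F_i[h,\eta]:=F_i(d+h,r+\eta)-F_i(d,r)$, and let $g_i$ be the gradient of $F_i$ with respect to $(d_{ij})_{j\in\mathcal C_i}$. The next lemma shows that $F_i$ is almost linear under changes that are small relative to the distances and radii.

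\begin{lemma}
\label{lem_upper}
Let $\tau\le1/q$. If $|h_j|\le\tau\max(r_{i1},|d_{ij}|)$ for all $j\in\mathcal C_i$ and $|\eta_{ik}|\le\tau r_{ik}$ for all $k$, then
\[
F_i[h,\eta]\le g_i^\top h+O(q^3\mu\tau^2)+q\xi\mu .
\]
\end{lemma}
\begin{proof}
By balance, the first-order term in $\eta$ is at most $q\xi\mu$. It remains to show that each share has second derivative $O(q^2\mu\tau^2)$ for $t\in[0,1]$. Its logarithm contributes $O(\mu\tau^2)$.

Since $r_{ik}\ge r_{i1}$, we have $|\chi_j|\le2\tau\max(1,|s_j|)$ in (\ref{eq_second}). Thus, the argument of $\omega$ differs from $s_j$ by at most $3\tau\max(1,|s_j|)$. We distinguish three cases.
\begin{itemize}
\item If $|s_j|\le1/2$, the value of $\omega$ is $O(\omega(s_j))$ by (\ref{eq_lip}). By Lemma~\ref{lem_balance}(1), these columns contribute $O(q^2\mu\tau^2)$ in total.
\item If $1/2<|s_j|\le2$, the argument has absolute value at least $1/4$. By Lemma~\ref{lem_balance}(1), these columns contribute $O(q\mu\tau^2)$ in total.
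\item If $|s_j|>2$, the argument has absolute value at least one, and the contribution is zero.\qedhere
\end{itemize}
\end{proof}

\subsection{Groups and hubs}

For a row $i$, let $\sigma_i$ be the least number of the form $2^z$, $z\in\mathbb Z$, with $\sigma_i\ge r_{i1}$. The \emph{scales} of $i$ are $\sigma_i,2\sigma_i,\dots,\max(\sigma_i,1)$. For a scale $\sigma$, let $r_i(\sigma)$ be the largest radius of row $i$ that is at most $\sigma$. By the definition of $\sigma_i$ and Lemma~\ref{lem_balance}(2) and (3),
\begin{equation}
\sigma/3<r_i(\sigma)\le\sigma.\label{eq_radius}
\end{equation}

Let $I_i(\sigma):=[(z-1)\sigma,(z+2)\sigma)$ with $z:=\lfloor y_i/\sigma\rfloor$. This interval contains $[y_i-\sigma,y_i+\sigma]$ and lies in $[y_i-2\sigma,y_i+2\sigma]$. The \emph{ring} of $i$ at scale $\sigma_i$ consists of the columns $j\in\mathcal C_i$ with $y_j\in I_i(\sigma_i)$. At a larger scale $\sigma$, it consists of those with $y_j\in I_i(\sigma)\setminus I_i(\sigma/2)$. The rings of $i$ partition $\mathcal C_i$, and each column $j$ in the ring at scale $\sigma$ satisfies
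\begin{equation}
\sigma\le2\max(r_{i1},|d_{ij}|).\label{eq_ring}
\end{equation}

For each block and each $\sigma$, we divide the rows that have scale $\sigma$ into \emph{groups}. Two rows belong to the same group if they agree on
\[
\lfloor qy_i/\sigma\rfloor,\qquad\lfloor qr_i(\sigma)/\sigma\rfloor,\qquad\text{and whether }\sigma=\sigma_i .
\]
Since $q$ is even, all rows of a group $G$ have the same ring $\mathcal C_G$. Hence, the sets $G\times\mathcal C_G$ partition the row-column pairs of all blocks. There are $O(q)$ scales in total. At each of them, a row lies in at most one group, and a column lies in the rings of $O(q^2)$ groups. Thus,
\begin{equation}
\sum_G(|G|+|\mathcal C_G|)=O(q^3N).\label{eq_size}
\end{equation}

We introduce one \emph{hub} variable $\lambda_G$ for each group. With the radii fixed, let
\[
f_{ij}(t):=w_iw_j\sum_k\beta_kr_{ik}\Big[\varphi\Big(\frac{d_{ij}+t}{r_{ik}}\Big)-\varphi\Big(\frac{d_{ij}}{r_{ik}}\Big)\Big].
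\]
For a change $\delta$ of the potentials, define
\begin{align*}
M(\delta,\lambda):={}&\sum_v\big[\psi_v(y_v+\delta_v)-\psi_v(y_v)\big]
+\sum_G\sum_{i\in G}\Big[\frac12\sum_{j\in\mathcal C_G}f_{ij}\big(2(\delta_i-\lambda_G)\big)\Big]\\
&+\sum_G\sum_{j\in\mathcal C_G}\Big[\frac12\sum_{i\in G}f_{ij}\big(2(\lambda_G-\delta_j)\big)\Big].
\end{align*}
We minimize $M$ over the box given by $y+\delta\in[0,1]^{\mathcal V}$ and $|\lambda_G|\le1$. Each bracket is a convex function of one variable or of the difference of two variables, and it vanishes at zero. By (\ref{eq_size}), there are $O(q^3N)$ brackets. Moreover, $\delta_i-\delta_j$ is the average of the two arguments of $f_{ij}$, so convexity gives
\begin{equation}
\Phi_\mu(y+\delta,r)-\Phi_\mu(y,r)\le M(\delta,\lambda).\label{eq_model}
\end{equation}

\subsection{Accuracy of the hub model}

By (\ref{eq_model}), an improvement in the model is an improvement of $\Phi_\mu$. We now prove an approximate converse. Let $\pi=(\delta,\eta)$ be a direction such that $p+2\pi$ is feasible, and put
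\[
J:=\Phi_\mu(p)-2\Phi_\mu(p+\pi)+\Phi_\mu(p+2\pi).
\]
Let $J_i$ be the same second difference for $F_i$. By convexity, every term of $\Phi_\mu$ has a nonnegative second difference, so $\sum_iJ_i\le J$. The main lemma states that if $J$ is small, then the rows of each group move together.

\begin{lemma}
\label{lem_rigid}
Suppose that $J\le\mu/q^3$. Then $|\eta_{ik}|\le r_{ik}\sqrt{2J_i/\mu}$ for all $i$ and $k$. Moreover, any two rows $i,i'$ of a group at scale $\sigma$ satisfy
\[
(\delta_i-\delta_{i'})^2=O\big(\sigma^2(J_i+J_{i'})/\mu\big).
\]
\end{lemma}
\begin{proof}
With $\gamma=\eta_{ik}/r_{ik}$, the term $-\mu\ln r_{ik}$ contributes
\[
-\mu\ln\Big(1-\frac{\gamma^2}{(1+\gamma)^2}\Big)\ge\frac{\mu\gamma^2}{(1+\gamma)^2}
\]
to $J_i$. Since $J_i\le\mu/100$, we get $|\gamma|\le1/9$ and then $\gamma^2\le2J_i/\mu$. This proves the first claim.

Next, consider the share $k$ of row $i$ with radius $r:=r_i(\sigma)$, and put $\chi_j:=(\delta_i-\delta_j)/r-s_j\gamma$. The second difference of a smooth function $g$ is $\int_0^2\min(t,2-t)g''(t)\,\mathrm dt$. Suppose that $|s_j|\le2/3$ and $0\le t\le\min(1,1/(q|\chi_j|))$. Then the argument of $\omega$ in (\ref{eq_second}) is within $2/q$ of $s_j$, so the value of $\omega$ is $\Omega(\omega(s_j))$ by (\ref{eq_lip}). Integrating over this range shows that column $j$ contributes
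\[
\Omega\big(\beta_kw_ir\,w_j\omega(s_j)\min(\chi_j^2,q^{-2})\big)
\]
to $J_i$. Let $P:=\sum_{|s_j|\le1/2}w_j\omega(s_j)$. By Lemma~\ref{lem_balance}(1), we have $\beta_kw_irP\ge\mu/2$. It follows that
\begin{equation}
\sum_{|s_j|\le2/3}w_j\omega(s_j)\min(\chi_j^2,q^{-2})=O(PJ_i/\mu).\label{eq_tie}
\end{equation}
The same bound holds for row $i'$, whose quantities we mark with a prime. The column weights $w_j$ are the same for both rows; this is where we use the product form of the capacities. By symmetry, assume that $P\ge P'$.

The rows are in one group, so $|y_i-y_{i'}|\le\sigma/q$ and $|r-r'|\le\sigma/q$. If $|s_j|\le1/2$, then (\ref{eq_radius}) gives
\[
|s'_j-s_j|\le\frac{|y_i-y_{i'}|+|s_j|\,|r-r'|}{r'}\le\frac{9}{2q}.
\]
Hence, $|s'_j|\le2/3$, and $\omega(s_j)=O(\omega(s'_j))$ by (\ref{eq_lip}). Adding (\ref{eq_tie}) for the two rows yields
\[
\sum_{|s_j|\le1/2}\frac{w_j\omega(s_j)}{P}\Big[\min(\chi_j^2,q^{-2})+\min(\chi_j'^2,q^{-2})\Big]=O\big((J_i+J_{i'})/\mu\big).
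\]
The left-hand side is a weighted average, so the bracket satisfies the same bound for some column $j$. This bound is $O(q^{-3})$ and thus less than $q^{-2}$. Therefore, $\chi_j^2+\chi_j'^2=O((J_i+J_{i'})/\mu)$. Finally,
\[
|\delta_i-\delta_{i'}|\le|\delta_i-\delta_j|+|\delta_{i'}-\delta_j|\le\sigma\big(|\chi_j|+|\gamma|+|\chi'_j|+|\gamma'|\big),
\]
which proves the second claim.
\end{proof}

\begin{lemma}
\label{lem_descent}
Let $\Delta\le\mu/q^3$. If the balanced point $p$ is not $\Delta$-optimal for $\Phi_\mu$, then $\min M\le-\Delta/(3q^4)$.
\end{lemma}
\begin{proof}
Choose a feasible $p'$ with $\Phi_\mu(p')\le\Phi_\mu(p)-\Delta$. By convexity and continuity, there is a direction $\pi=(\delta,\eta)=t(p'-p)$ with $0<t\le1/2$ such that $\Phi_\mu(p+\pi)=\Phi_\mu(p)-\Delta/2$. The point $p+2\pi$ lies between $p$ and $p'$, so its value is at most $\Phi_\mu(p)$. Hence, $J\le\Delta$ and Lemma~\ref{lem_rigid} applies.

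In each group $G$, choose a row $i_0$ that minimizes $J_{i_0}$ and set $\lambda_G:=\delta_{i_0}$. Fix a row $i$. For $j\in\mathcal C_i$, let $G$ be the group with $(i,j)\in G\times\mathcal C_G$, and put $h_j:=\delta_i-\lambda_G$ and $\bar h_j:=\delta_i-\delta_j$. By Lemma~\ref{lem_rigid} and (\ref{eq_ring}),
\[
|h_j|=O\big(\sqrt{J_i/\mu}\big)\max(r_{i1},|d_{ij}|),\qquad|\eta_{ik}|=O\big(\sqrt{J_i/\mu}\big)\,r_{ik}.
\]

Let $\alpha:=q^{-4}$. The pairs of row $i$ contribute $\frac12F_i[2\alpha h,0]+\frac12F_i[2\alpha(\bar h-h),0]$ to $M(\alpha\delta,\alpha\lambda)$. We have the convex combination
\[
(2\alpha(\bar h-h),0)=2\alpha\,(\bar h,\eta)+\tfrac12(-4\alpha h,-4\alpha\eta)+(\tfrac12-2\alpha)(0,0).
\]
Therefore, the contribution of row $i$ is at most
\[
\alpha F_i[\bar h,\eta]+\tfrac12F_i[2\alpha h,0]+\tfrac14F_i[-4\alpha h,-4\alpha\eta].
\]
Apply Lemma~\ref{lem_upper} to the last two terms with $\tau=O(\alpha\sqrt{J_i/\mu})$. Their linear parts $\alpha g_i^\top h$ and $-\alpha g_i^\top h$ cancel, so their sum is at most $O(\alpha^2q^3J_i)+q\xi\mu$.

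By convexity, each node bracket at $\alpha\delta$ is at most $\alpha$ times its value at $\delta$. Summing over all nodes and rows gives
\[
M(\alpha\delta,\alpha\lambda)\le\alpha\big[\Phi_\mu(p+\pi)-\Phi_\mu(p)\big]+O(\alpha^2q^3J)+mq\xi\mu
\le-\frac{\Delta}{2q^4}+O\Big(\frac{\Delta}{q^5}\Big).\qedhere
\]
\end{proof}

\section{Algorithm and complexity results}
\label{sec_alg}

In this section, we first implement one improvement step, then bound the number of steps, and finally recover the exact allocation.

\subsection{One improvement step}

We keep all potentials on the grid $\xi\mathbb Z$.

\begin{lemma}
\label{lem_step}
Balanced radii for given $y$ and $\mu$ can be found in $Nq^{O(1)}$ time. Given a balanced point and $\Delta\le\mu/q^3$, one can in $N^{1+o(1)}q^{O(1)}$ time either certify that the point is $\Delta$-optimal or find a balanced point whose value is smaller by at least $\Delta/(8q^4)$.
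\end{lemma}
\begin{proof}
\emph{Evaluating sums.} Both $\varphi$ and $\kappa$ consist of four polynomial pieces of degree at most $q$. In each block, sort the columns by potential and store the prefix sums of $w_jy_j^z$ for $z=0,\dots,q$. Every ring is a union of at most two ranges in this order. Hence, $S_{ik}$ and each row bracket of $M$ can be evaluated in $q^{O(1)}$ time.

The quantity $S_{ik}$ is monotone and $Z^{O(1)}$-Lipschitz in the radius. Bisection over the range in Lemma~\ref{lem_balance}(2) thus finds balanced radii. We bisect on $1/r_{ik}$, so that these reciprocals are binary fractions with $O(q)$ bits.

For the column brackets of a group $G$, consider the function
\[
s\mapsto\sum_{i\in G}\sum_k\beta_kw_ir_{ik}\,\varphi\big((y_i-s)/r_{ik}\big).
\]
It has $O(q|G|)$ polynomial pieces, which we compute by one sweep over its sorted breakpoints. A column bracket then requires two evaluations of this function. All coefficients have magnitude $Z^{O(q)}$, so arithmetic with $O(q^2)$ bits gives absolute accuracy $\xi^3$.

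\emph{Minimizing the model.} Let $B(t)$ be a bracket of $M$; its argument lies in $[-2,2]$. Let $\hat B\ge B$ be its linear interpolation at $0,\pm\xi,\pm2\xi,\pm4\xi,\dots,\pm2$. If $|t|\ge\xi$, there is an interpolation point $t'$ between $t$ and $2t$. Convexity and $B(0)=0$ give
\[
\hat B(t)\le\frac t{t'}B(t')\le\frac12B(2t).
\]
If $|t|<\xi$, the bound $\hat B(t)\le\frac12B(2t)$ holds up to a negligible error, since $B$ is $Z^2$-Lipschitz. Thus, the interpolated model satisfies $\hat M\ge M$ and, up to a negligible error, $\min\hat M\le\frac12\min M$.

Each $\hat B$ is an affine function plus a nonnegative combination of $O(q)$ functions $|t-t'|$. Round the coefficients to multiples of $\xi$, keeping those of the absolute values nonnegative. This changes $\hat M$ negligibly on the box. After scaling, Lemma~\ref{lem_sparse} with $O(q^4N)$ terms gives a minimizer $(\delta,\lambda)$ on the grid.

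If its value exceeds $-\Delta/(7q^4)$, the current point is $\Delta$-optimal by Lemma~\ref{lem_descent}. Otherwise, we move to $y+\delta$ and balance the radii. By (\ref{eq_model}) and Lemma~\ref{lem_balance}(4), this decreases $\Phi_\mu$ by at least $\Delta/(8q^4)$.
\end{proof}

\subsection{The number of steps}

Algorithm~\ref{alg_main} halves $\mu$ in each phase and divides each phase into $L:=\lceil\sqrt m\,\rceil$ stages.

\begin{algorithm}[ht]
\caption{Solving Problem (D).}
\label{alg_main}
\begin{algorithmic}[1]
\STATE Set $y:=0$ and $\bar\mu:=Z^3$, and balance the radii for $\bar\mu$
\WHILE{$\bar\mu>Z^{-4}$}
\STATE $\Delta:=\bar\mu/(2q^3)$
\FOR{$t=1$ to $L$}
\STATE Set $\mu:=\bar\mu\,(1-t/(2L))$ and balance the radii
\STATE Apply Lemma~\ref{lem_step} until it certifies $\Delta$-optimality
\ENDFOR
\STATE $\bar\mu:=\bar\mu/2$
\ENDWHILE
\STATE Return $y$
\end{algorithmic}
\end{algorithm}

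\begin{proof}[Proof of Theorem~\ref{th_dual}]
For fixed radii, $\Phi_\mu$ varies by at most $Z^2$ over $[0,1]^{\mathcal V}$. By Lemma~\ref{lem_balance}(4), the initial point is therefore $(Z^2+1)$-optimal, and $Z^2+1\le Z^3/q^3$. It follows that every phase starts at a point that is $2\Delta$-optimal for $\Phi_{\bar\mu}$.

Fix a phase. Let $p_0$ be its starting point and $\Phi^0:=\Phi_{\bar\mu}$. Let $\Phi^t$ be the objective of stage $t$ and $p_t$ its final point. With $\Gamma(y,r):=\sum_{i,k}\ln r_{ik}$, we have $\Phi^t=\Phi^{t-1}+\frac{\bar\mu}{2L}\Gamma$. Since $p_{t-1}$ is $2\Delta$-optimal for $\Phi^{t-1}$,
\[
\Phi^t(p_{t-1})-\Phi^t(p_t)\le2\Delta+\frac{\bar\mu}{2L}\big(\Gamma(p_{t-1})-\Gamma(p_t)\big).
\]
The last term telescopes, and $|\Gamma|=O(q^2m)$ at balanced points by Lemma~\ref{lem_balance}(2). Hence, the decreases within the stages add up to at most $2L\Delta+O(\bar\mu q^2m/L)$.

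The balancing at the start of a stage increases the objective at most negligibly. Every call of Lemma~\ref{lem_step}, except the last one of a stage, decreases it by at least $\Delta/(8q^4)$. A phase thus has $O(q^4L+q^9m/L)=O(q^9\sqrt m)$ calls. There are $O(q)$ phases, which gives the running time.

At termination, $\mu=Z^{-4}$. Let $y^\circ$ minimize $E$, and let $r^\circ$ be balanced for $y^\circ$. By (\ref{eq_kernel}), every balanced point satisfies
\[
E(y)\le\Phi_\mu(y,r)+\mu\Gamma(y,r)\le E(y)+2qm\mu .
\]
Comparing the final point with $(y^\circ,r^\circ)$ gives $E(y)-E(y^\circ)=O(q^2m\mu)\le1/Z\le\varepsilon$.
\end{proof}

\subsection{Feasibility and the exact allocation}
\label{sec_exact}

\begin{proof}[Proof of Theorem~\ref{th_main}]
Put $K(y):=\sum_ec_e(y_{e^-}-y_{e^+})_+$. For every $0\le z\le c$, we have
\begin{equation}
K(y)+y^\top\partial z\ge0.\label{eq_weak}
\end{equation}
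Since $2s_+=|s|+s$, the function $2K$ is the double sum in (D) plus a linear function, whose coefficients can be computed with $O(N)$ operations. After an affine change of variables, Theorem~\ref{th_dual} therefore applies to the two problems below with $W=(NU)^{O(1)}$.

Part (1): We may assume that $l\le u$. Minimize $K(y)+\sum_v\max(l_vy_v,u_vy_v)$ over $[-1,1]^{\mathcal V}$. If the instance is feasible, this function is nonnegative by (\ref{eq_weak}). Otherwise, Hoffman's circulation theorem gives a set $\mathcal S$ such that $-\sum_{v\in\mathcal S}u_v$ exceeds the capacity leaving $\mathcal S$, or $\sum_{v\in\mathcal S}l_v$ exceeds the capacity entering $\mathcal S$. The function is then at most $-1$ at the indicator vector of $\mathcal S$ or at its negative. Thus, the instance is infeasible if and only if a $\frac12$-optimal point has negative value. This value is computed by sorting and prefix sums.

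Part (2): By Proposition~\ref{prop_red}, it suffices to find the unique optimal allocation $x^*$ for the costs $\phi_v(x):=x^2/(2a_v)+b_vx$. Let $z^*$ be a corresponding flow, and put
\[
\psi_v(s):=\max_{l_v\le x\le u_v}\big(sx-\phi_v(x)\big).
\]
The maximizer $\hat x_v(s)$ is the projection of $a_v(s-b_v)$ onto $[l_v,u_v]$.

The Karush-Kuhn-Tucker conditions give potentials $y^*$ with $x^*_v=\hat x_v(y^*_v)$ such that $z^*_e=c_e$ if $y^*_{e^-}>y^*_{e^+}$, and $z^*_e=0$ if $y^*_{e^-}<y^*_{e^+}$. These conditions remain true when $y^*$ is projected onto $[-2U,2U]^{\mathcal V}$. By (\ref{eq_weak}) and strong convexity, every $y$ satisfies
\[
K(y)+\sum_v\psi_v(y_v)+\sum_v\phi_v(x^*_v)\ \ge\ \sum_v\big[\psi_v(y_v)+\phi_v(x^*_v)-y_vx^*_v\big]\ \ge\ \sum_v\frac{(x^*_v-\hat x_v(y_v))^2}{2a_v},
\]
and the left-hand side is zero at $y^*$. Thus, an $\varepsilon$-optimal point $y$ of $K+\sum_v\psi_v$ over $[-2U,2U]^{\mathcal V}$ satisfies $|x^*_v-\hat x_v(y_v)|\le\sqrt{2U\varepsilon}$.

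Call a set $\{v:y^*_v=s\}$ a \emph{level}. Arcs between different levels are empty or saturated, so the sum of $x^*$ over a level is an integer. Each $x^*_v$ in the level either equals an integer bound or is \emph{free}, in which case it equals $a_v(s-b_v)$. Hence, $s\sum_{v\text{ free}}a_v$ is an integer. It follows that the entries of $x^*$ within one level have a common denominator of at most $NU$.

Choose $\varepsilon=(NU)^{-O(1)}$ such that $\sqrt{2U\varepsilon}<1/(2N^2U^2)$. Then $x^*_v$ is the fraction with denominator at most $NU$ that is closest to $\hat x_v(y_v)$, and we find it by a continued fraction expansion.

Part (3) is proven in Appendix~\ref{app_flow}.
\end{proof}

\section{Impact on applications}
\label{sec_appl}

A \emph{window network} has $n$ job nodes and $T$ ordered interval nodes. Job $j$ has a rate $\rho_j$ and a window of consecutive intervals, and interval $t$ has a length $\ell_t$. Job $j$ is joined to each interval $t$ in its window by an arc of capacity $\rho_j\ell_t$. The arcs point either all from jobs to intervals or all in the opposite direction.

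\begin{corollary}
\label{col_window}
For a window network with integer data of absolute value at most $U$, the three tasks of Theorem~\ref{th_main} can be performed in $(n+T)^{1+o(1)}\sqrt{\min(n,T)}\,\log^{O(1)}U$ time.
\end{corollary}
\begin{proof}
Build a balanced binary tree whose leaves are the intervals. Each window is the disjoint union of the leaf sets of $O(\log(2T))$ tree nodes. For each tree node that is used, form a block from its leaves and the jobs that use it, with weights $\ell_t$ and $\rho_j$. These blocks partition the arcs, and every job and interval lies in $O(\log(2T))$ of them. Hence, $N=O((n+T)\log(2T))$ and $m=O(\min(n,T)\log(2T))$.
\end{proof}

Table~\ref{tab_results} summarizes the consequences that we derive below.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Problem & Arcs in the standard network & Running time obtained here\\
\midrule
Feasibility on identical machines & $\Theta(n^2)$ & $n^{3/2+o(1)}$\\
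Feasibility with $g\le n$ machine speeds & $\Theta(gn^2)$ & $gn^{3/2+o(1)}$\\
Multiprocessor speed scaling & $\Theta(n^2)$ & $n^{3/2+o(1)}$\\
Fleet charging over $T=O(n)$ intervals & $\Theta(nT)$ & $n^{1+o(1)}\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Worst-case network sizes and running times for polynomially bounded integer data.}
\label{tab_results}
\end{table}

\subsection{Preemptive scheduling on parallel machines}

We are given $n$ jobs with release times, deadlines, and processing times $p_j$, and $H$ identical machines. Preemption and migration are allowed. The release times and deadlines divide the horizon into fewer than $2n$ intervals. By \cite{Horn}, a feasible schedule exists if and only if there is a flow from jobs to intervals with $\rho_j=1$, $x_j=-p_j$, and $0\le x_t\le H\ell_t$.

\begin{corollary}
For integer data bounded by $U$, feasibility of preemptive scheduling with release times and deadlines on identical machines can be decided in $n^{3/2+o(1)}\log^{O(1)}U$ time. The minimum number of machines can be found within the same bound.
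\end{corollary}

The second statement follows by binary search on $H$. The timetable of any one interval is obtained from at most $n$ entries of the flow by the wrap-around rule \cite{McNaughton}. Listing the entire flow can take quadratic time. For example, if job $j$ has window $[j,j+n]$ and $p_j=H=n$, then all $n^2$ arcs are saturated.

Suppose now that the machines have $g\le n$ distinct integer speeds $s_1>\dots>s_g>s_{g+1}:=0$, and that $H_k$ machines have speed at least $s_k$. The network of \cite{Federgruen} replaces interval $t$ by $g$ nodes. The $k$th of them accepts at most $(s_k-s_{k+1})\ell_t$ from each available job and at most $H_k$ times this amount in total. This is a window network with $T<2gn$, so feasibility can be decided in $gn^{3/2+o(1)}\log^{O(1)}U$ time.

\subsection{Multiprocessor speed scaling}

In this problem, job $j$ has a workload $a_j>0$ and a window of positive length. Each of $H$ processors can run at any speed $s\ge0$ and then uses power $P(s)$, where $P$ is convex and nonnegative and $P(0)=0$. The goal is a preemptive schedule with migration that uses the least energy.

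By convexity, each job can be run at a constant speed. If job $j$ runs for a total time $x_j$, its energy is $x_jP(a_j/x_j)=a_jf(x_j/a_j)$ with $f(s):=sP(1/s)$, as in \cite{Shioura17,SGH}. The function $f$ is convex and non-increasing on $(0,\infty)$. We may therefore assume that an interval with $n_t$ available jobs supplies exactly $\min(H,n_t)\ell_t$ units of processor time.

This is a window network with $\rho_j=1$, arcs from intervals to jobs, fixed supplies at the intervals, and $b=0$. By the remark after Proposition~\ref{prop_red}, its allocation $x^*$ is optimal for the closed extension of $f$. It is also optimal for the function $1/s$ on $(0,\infty)$. Since sharing each interval equally gives every job positive time, this shows that $x^*_j>0$ for all jobs.

\begin{corollary}
For integer data bounded by $U$, job speeds for multiprocessor speed scaling with migration that are optimal for every nonnegative convex $P$ with $P(0)=0$ can be computed exactly in $n^{3/2+o(1)}\log^{O(1)}U$ time.
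\end{corollary}

\subsection{Charging a fleet of electric vehicles}

Vehicle $j$ needs an amount of energy $p_j$ during one parking window and can charge at any power in $[0,\rho_j]$. In interval $t$, the grid carries a base load $b_t$, and the energy $x_t$ delivered to the fleet must lie in $[l_t,u_t]$. The objective is $\sum_t\ell_tf(x_t/\ell_t+b_t)$ for a convex function $f$. This is a window network with $x_j=-p_j$ and $a_t=\ell_t$.

For integer data, Corollary~\ref{col_window} gives the exact optimal load profile. As in the single-device setting of \cite{SGH}, this one profile minimizes the squared load, the exchange with the main grid, and the excess over any given threshold. The charging plan of an individual vehicle is read from the table in time nearly linear in the number of intervals in its window.

\section{Conclusions and outlook}
\label{sec_concl}

In this article, we reduced RAPs on networks of complete bipartite blocks with product capacities to a sequence of sparse flow problems. For polynomially bounded integer data, this lowers the exponent from $2$ to $3/2$ for preemptive scheduling with time windows, multiprocessor speed scaling, and fleet charging.

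Three questions remain open. First, we solve each sparse problem from scratch, and maintaining the groups and the solution dynamically might lead to almost-linear time. Second, our bound is weakly polynomial, and we do not know a strongly polynomial subquadratic algorithm. Third, the logarithmic factors in our analysis are large and the flow subroutine is not practical. Whether a simplified hub model is useful in computations has yet to be tested.

\appendix
\section{An implicit description of an optimal flow}
\label{app_flow}

Here we prove Part (3) of Theorem~\ref{th_main}. We read a nearly correct flow from the gradient of $\Phi_\mu$ and then remove its error. Let $C:=\sum_ec_e$, $\vartheta:=1/(2NUC)$, and $\varepsilon:=\vartheta/(4N)$.

\paragraph{A nearly correct flow.}
Run Algorithm~\ref{alg_main} with accuracy $\varepsilon$ on $E(y):=2K(y)+2y^\top x^*$. This function has the form (D) with linear $\psi_v$, and $E\ge0$ by (\ref{eq_weak}). Let $\Lambda=Z^{O(1)}$, with $\Lambda\ge1$, bound the second derivative of $\Phi_\mu(\cdot,r)$ along all segments in $[0,1]^{\mathcal V}$ for all balanced radii. Such a bound exists by Lemma~\ref{lem_balance}(2).

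Keep $\mu=Z^{-4}$ fixed and repeatedly halve $\Delta$ and restore $\Delta$-optimality, until $\Delta\le\mu^2/\Lambda$. This takes $O(q)$ halvings with $O(q^4)$ calls of Lemma~\ref{lem_step} each. For an arc $e$ with row $i$, define
\begin{equation}
z_e:=\frac{c_e}2\Big(1+\sum_k\beta_k\,\varphi'\Big(\frac{y_{e^-}-y_{e^+}}{r_{ik}}\Big)\Big)\in[0,c_e].\label{eq_flow}
\end{equation}
The gradient of $\Phi_\mu$ with respect to $y$ is $g=2(x^*-\partial z)$. The identity $s\varphi'(s)=\varphi(s)-\kappa(s)$ gives
\[
g^\top y\ge E(y)-\sum_{i,k}S_{ik}\ge-2qm\mu .
\]
Let $y'$ be the indicator vector of $\{v:g_v<0\}$. The entries of $g$ sum to zero, so $g^\top y'=-\|x^*-\partial z\|_1$. Moving a fraction $\mu/\Lambda$ of the way from $y$ to $y'$ gains at most $\Delta$, which implies that $g^\top(y'-y)\ge-2\mu$. Therefore,
\[
\|x^*-\partial z\|_1\le2\mu+2qm\mu\le\varepsilon .
\]

\paragraph{Nearly tight sets are tight.}
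Arc $e$ has residual capacity $c_e-z_e$ in its own direction and $z_e$ in the opposite direction. The total residual capacity that leaves a set $\mathcal S$ equals the capacity leaving $\mathcal S$ plus $\sum_{v\in\mathcal S}\partial z_v$. Denote this total by $R(\mathcal S)$ for $z$ and by $R^*(\mathcal S)$ for $z^*$. Then $|R(\mathcal S)-R^*(\mathcal S)|\le\varepsilon$.

Recall the levels from Section~\ref{sec_exact}. Arcs between different levels contribute nonnegative integers to $R^*(\mathcal S)$. The arcs within one level together contribute a nonnegative number that differs by an integer from the sum of $x^*$ over the part of $\mathcal S$ in that level. This number has denominator at most $NU$. Thus, $R^*(\mathcal S)$ is either zero or at least $1/(NU)$.

Call a residual arc of $z$ that belongs to $e$ \emph{wide} if its capacity is at least $\vartheta c_e$. If no wide arc leaves $\mathcal S$, then $R^*(\mathcal S)\le\vartheta C+\varepsilon<1/(NU)$. Hence, $R^*(\mathcal S)=0$ and $R(\mathcal S)\le\varepsilon$.

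\paragraph{Removing the error.}
Order the strongly connected components of the graph of wide arcs so that no wide arc leads to an earlier component. The previous observation applies to every suffix of this order. For each arc between different components, move $z_e$ to the bound at which the residual capacity from the later to the earlier component is zero. The total change is at most $N\varepsilon$.

Afterwards, $R=R^*=0$ for every suffix, so $x^*-\partial z$ sums to zero on each component. Moreover, $\|x^*-\partial z\|_1\le3N\varepsilon<\vartheta$. In each component, choose a root and spanning trees of wide arcs directed to and from it. Send all surpluses to the root along the first tree and cover all deficits along the second. This changes $O(N)$ arcs by less than $\vartheta$ each, respects the capacities, and gives $\partial z=x^*$.

\paragraph{Implementation.}
For a fixed row, the ratio $z_e/c_e$ in (\ref{eq_flow}) is monotone in the potential of the column. The wide arcs out of a row, and those into it, therefore involve a prefix or a suffix of the sorted columns, which we find by binary search. Prefixes and suffixes are represented by paths of auxiliary nodes. This gives a graph of size $O(N)$ with the same reachability between the original nodes, in which we compute the components and the trees.

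The contribution to $\partial z$ of arcs within components is computed as in Lemma~\ref{lem_step}, after splitting each block by components. The contribution of the other arcs is computed by prefix sums in the order of the components. These computations are exact with $q^{O(1)}$ bits, since the potentials and the reciprocal radii are binary fractions and the shares have a common denominator.

Finally, every set $\{v:y^*_v>s\}$ has $R^*=0$, so no wide arc leaves it. Each component therefore lies within one level, and the corrections also have $q^{O(1)}$ bits. The table consists of $y$, $r$, the order of the components, and a sorted list of the $O(N)$ corrections. \qed

\end{document}
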